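# Climbing Before Selecting: The Evaluation Cost of Learning Gaussian Process Length Scales in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional Bayesian optimization often selects variables by estimating the length scales of a Gaussian process. We ask how many evaluations this step needs. The objective is one sample path with a squared exponential or Matérn (ν > 1) kernel, observed at a fixed noise level. A known, large number $d$ of its $D$ variables have inverse squared length scales in a fixed positive interval, and the others are small.

We give an algorithm that first climbs to high values of the objective, where each evaluation becomes an accurate linear measurement of the inverse squared length scales. It finds the important variables and estimates their parameters to root-mean-square error $\varepsilon$ with $O(d\log D/\log d+\varepsilon^{-2})$ evaluations, provided $1/\varepsilon$ is at most polynomial in $d$ and $\log\log D\le d^{1/20}$. This is optimal among all adaptive procedures when $D/(d\varepsilon)$ is at least a fixed power of $d$. Every design fixed in advance needs $\Omega(d\log(D/d)+d\varepsilon^{-2})$ evaluations, with a logarithmic loss in the second term for Matérn kernels.

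## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to past evaluations. In high dimensions, a common strategy is to search over a few important variables only. LassoBO (Hoang et al., 2025) identifies them from a penalized likelihood estimate of the inverse squared length scales $\rho_1,\dots,\rho_D$. SAASBO (Eriksson and Jankowiak, 2021) places a sparse prior on the same parameters.

These methods depend on $\rho$ being learnable from few evaluations. Hoang et al. identify the cost of estimating $\rho$ as an obstacle, but their regret analysis uses the true kernel and does not quantify that cost. Their algorithm also has a feature that standard estimation theory leaves out. Its data are collected while optimizing, and many candidates copy coordinates of the best point found. It is natural to ask whether such data are worse or better than a design built for estimation.

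In this paper, we show that data collected at high points can be better than every fixed design, by a factor as large as the number of important variables. Near a point where $f$ is large, $f$ follows a radial profile determined by $\rho$, and the random fluctuation is comparatively small. One high point can be reused for many variables.

We work with squared exponential (SE) and Matérn (ν > 1) kernels, fixed noise, and the class in Assumption 2.1. Our main contributions are:

- **A linear measurement of $\rho$.** After $O(d)$ preliminary evaluations, one evaluation measures a bounded weighted sum of the $\rho_i$, up to a common scale, with error $O(d^{-1/2})$ (Theorem 3.1).
- **An algorithm** that selects the important variables and estimates $\rho$ on them with $O(d\log D/\log d+\varepsilon^{-2})$ evaluations, for polynomial accuracy and $\log\log D\le d^{1/20}$. The accuracy term contains no dimension (Theorem 4.1).
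- **A lower bound for all adaptive procedures**, which matches when $D/(d\varepsilon)\ge d^{\gamma}$ for a fixed $\gamma>0$. In that range, every optimal procedure must visit points where $|f|$ is polynomially large in $d$ (Theorem 4.2).
- **A lower bound for all fixed designs**, of order $d\log(D/d)+d\varepsilon^{-2}$, with a logarithmic loss in the second term for Matérn kernels (Theorem 4.3).

For example, take the SE kernel with all $D$ variables important. Accuracy $D^{-1/2}$ costs $\Theta(D)$ evaluations in two batches, and $\Theta(D^2)$ in one.

## 2 Bayesian optimization with GP

Write $\|\mathbf v\|_\rho^2=\sum_i\rho_iv_i^2$ and $\rho(J)=\sum_{i\in J}\rho_i$. The objective $f:[0,1]^D\to\mathbb R$ is a centered GP with kernel

$$k_\rho(\mathbf x,\mathbf x')=\phi(\|\mathbf x-\mathbf x'\|_\rho^2),\qquad \phi(r)=\mathbb E\,e^{-Wr/2}.$$

The SE kernel has $W=1$. The Matérn kernel with $\nu>1$ has $W=\nu/G$, where $G\sim\mathrm{Gamma}(\nu,1)$. An evaluation at $\mathbf x$ returns $f(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

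**Assumption 2.1.** Fix $0<a<b$. There is a set $S\subseteq[D]$ of $d$ important variables such that

$$a\le\rho_i\le b\ \ (i\in S),\qquad 0\le\rho_i\le d^{-1/2}\ \ (i\notin S),\qquad \rho([D]\setminus S)\le\sqrt d.$$

A procedure knows $\phi,\sigma,a,b,d$ and makes $n$ evaluations. An *adaptive* procedure may choose each point using earlier values. A *fixed design* chooses all points beforehand, possibly at random.

A procedure is **$\varepsilon$-accurate** if, for every $\rho$ satisfying Assumption 2.1, its output obeys

$$\hat S=S\quad\text{and}\quad\frac1d\sum_{i\in S}(\hat\rho_i-\rho_i)^2\le\varepsilon^2$$

with probability at least $0.99$. The probability is over $f$, the noise and the procedure's randomness.

Positive constants $c,C,d_0,\varepsilon_0$ depend only on $\phi,\sigma,a,b$ and any exponents declared fixed. Throughout, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$.

## 3 The Proposed Algorithm ClimbVS

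Related work is reviewed in Section 6 of the supplement. The algorithm climbs with one half of the variables, measures the other half, and then exchanges their roles.

The SE kernel shows why this helps. Suppose $\mathbf z$ was found using only points with $x_i=0$. Then

$$f(\mathbf z+\mathbf e_i)=e^{-\rho_i/2}f(\mathbf z)+\text{an independent Gaussian of variance at most }1.$$

If $f(\mathbf z)$ has order $\sqrt d$, one more evaluation determines $\rho_i$ to within $O(d^{-1/2})$.

> **Algorithm 1: ClimbVS**
>
> 1. Assign each variable independently and uniformly to one of $2d$ groups. The first $d$ groups form one side, and the rest form the other.
> 2. For each side $B$, climb and calibrate with the groups of the opposite side and $T=1$ (Section 3.1). Search $B$ for important variables (Section 3.2).
> 3. Split the selected set $\hat S$ into two nearly equal halves.
> 4. For each half $B$, climb and calibrate with the single variables of the other half as groups and $T=\lceil C_1/(d\varepsilon^2)\rceil$, where $C_1$ is a large constant.
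> 5. For each half $B$, compute the scale $\hat R$ (Section 3.3) and output $\hat\rho_i=\hat R\,\hat\theta(\mathbf e_i)$ for $i\in B$.
>
> If $D=d$, skip steps 1–2 and take $\hat S=[D]$.

### 3.1 Variable Importance at a High Point

Let $J_1,\dots,J_m,B$ be disjoint sets of variables, with $d/3\le m\le d$. Put $R_j=\rho(J_j)$ and $R=\rho(B)/d$. Call $J_j$ *good* if $a\le R_j\le b+1$. We need

$$\text{at least }m/8\text{ good groups},\qquad\sum_jR_j\le(b+1)m,\qquad a/8\le R\le b+1.\tag{1}$$

Fix an integer $\ell\ge1$ and let $T\le d^\ell$.

**Climbing.** Draw centers $\mathbf u^1,\dots,\mathbf u^T$. On each group, a center is constantly $1/4$ or $3/4$, chosen by an independent fair coin. It is zero outside the groups. Let $g_{tj}$ be the value observed at $\mathbf u^t+\frac14\mathbf 1_{J_j}$ minus the value observed at $\mathbf u^t-\frac14\mathbf 1_{J_j}$. Set

$$\mathbf z^t=\mathbf u^t+\frac1{4\sqrt m}\sum_j\operatorname{sign}(g_{tj})\mathbf 1_{J_j}.$$

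For $\mathbf w\in[0,1]^D$ supported on $B$, a *reading* $Y(\mathbf w)$ is the average of the values observed at the $T$ points $\mathbf z^t+\sqrt{\mathbf w}$. The square root is taken coordinatewise.

**Calibration.** Let $\bar\theta=8(b+1)/a$. Divide $[0,\bar\theta]$ into $\lceil\sqrt d\rceil$ equal intervals, each with $\ell+1$ equally spaced nodes including its endpoints. At each node $\theta$, average $\lceil\sqrt d\rceil$ readings $Y(\theta\mathbf 1_B/d)$. Let $\hat\chi$ be the piecewise polynomial of degree $\ell$ that interpolates these averages.

A *call* at $\mathbf w$ takes one reading and returns

$$\hat\theta(\mathbf w)\in\arg\min_{0\le\theta\le\bar\theta}|\hat\chi(\theta)-Y(\mathbf w)|.$$

**Theorem 3.1.** *Assume (1) and $T\le d^\ell$. Climbing and calibration use $O(Td)$ evaluations. With probability at least $0.999$, every later call with $\langle\rho,\mathbf w\rangle\le b+1$, however chosen, satisfies*

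$$\left|\hat\theta(\mathbf w)-\frac{\langle\rho,\mathbf w\rangle}R\right|\le\frac{C\,(1+|N(\mathbf w)|+|\xi|)}{\sqrt{Td}}.\tag{2}$$

*Here $\xi\sim\mathcal N(0,\sigma^2)$ is the normalized observation noise of the call. For each fixed $\mathbf w$, the variable $N(\mathbf w)$ is a mixture of centered Gaussians of variance at most $2$.*

The proof is in Section 8.

### 3.2 Determining Important Variables

Let $Q=\lfloor d^{1/3}\rfloor$ and $h=\lceil\log D/\log Q\rceil$. Give the variables distinct labels of $h$ digits in base $Q$. A *cell* consists of the variables in one group whose labels share a prefix. It is *occupied* if it meets $S$. Define

$$\hat\mu(\mathbf w)=(\log d)\,\hat\theta(\mathbf w/\log d),\qquad\mu_0=\frac a{2(b+1)}.$$

A set $J$ *tests positive* if $\hat\mu(\mathbf 1_J)>\mu_0$.

First test every group. Then process the positive cells level by level. For a cell with children $E_0,\dots,E_{Q-1}$, apply the following recursion to the interval $I=\{0,\dots,Q-1\}$.

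1. If $I$ is empty, stop. Otherwise compute $M_0=\hat\mu(\sum_{q\in I}\mathbf 1_{E_q})$, and stop if $M_0\le\mu_0$.
2. Compute $M_1=\hat\mu(\sum_{q\in I}(q/Q)\mathbf 1_{E_q})$. Let $q^*$ be the integer nearest to $QM_1/M_0$.
3. Test $E_{q^*}$ and keep it if positive. Recurse on the parts of $I$ strictly below and strictly above $q^*$.

The variables in the positive cells of level $h$ form $\hat S$. The algorithm aborts if $q^*\notin I$, if the search exceeds $2d+10dh$ calls, or if $|\hat S|\ne d$.

### 3.3 The Common Scale

Draw $T'=\lceil C_1/\varepsilon^2\rceil$ further centers. For each center $\mathbf u$, take the difference of the values observed at $\mathbf u+\mathbf 1_B/\sqrt d$ and at $\mathbf u$. Its variance is $2-2\phi(R)+2\sigma^2$. Let $\hat R\in[a/3,b]$ make this expression closest to the average squared difference.

## 4 Theoretical Analysis

All results use the model of Section 2 and Assumption 2.1. The proofs are in Sections 9–11.

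**Theorem 4.1 (upper bound).** *Fix $A>0$. If $\varepsilon\ge d^{-A}$ and $\log\log D\le d^{1/20}$, then ClimbVS with $\ell=\lceil2A\rceil+1$ is $\varepsilon$-accurate and uses*

$$n\le C\left(\frac{d\log D}{\log d}+\frac1{\varepsilon^2}\right)$$

*evaluations. When $D=d$, they can be made in two batches.*

**Theorem 4.2 (adaptive lower bound).** *Every $\varepsilon$-accurate procedure has*

$$n\ge c\left(\frac{d\log(D/(d\varepsilon))}{\log d}+\frac1{\varepsilon^2}\right).$$

*Moreover, for some admissible $\rho$, the mean square height $V=\frac1n\sum_t\mathbb Ef(\mathbf x^t)^2$ of its evaluation points satisfies*

$$n\log(1+V/\sigma^2)\ge c\,d\log(D/(d\varepsilon)).\tag{3}$$

**Theorem 4.3 (fixed designs).** *For the SE kernel, every $\varepsilon$-accurate procedure with a fixed design has*

$$n\ge c\left(d\log\frac Dd+\frac d{\varepsilon^2}\right).$$

*For Matérn kernels, the same holds with the second term divided by $\log(d/\varepsilon)$. The second term is needed even when $S$ is known.*

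**Corollary 4.4.** *Fix $\gamma>0$ and assume the conditions of Theorem 4.1.*

1. *If $D/(d\varepsilon)\ge d^\gamma$, the least number of evaluations for $\varepsilon$-accuracy is $\Theta(d\log D/\log d+\varepsilon^{-2})$.*
2. *If $D=d$ and $\varepsilon\le D^{-\gamma}$, this number is $\Theta(D+\varepsilon^{-2})$. For the SE kernel, the least number with a fixed design is $\Theta(D\varepsilon^{-2})$.*

When $D=d^2$, selection therefore costs a constant number of evaluations per important variable, while a fixed design needs order $\log D$ per variable. In the range of part 1, inequality (3) forces $V\ge d^{c'}$ for any procedure of optimal order, where $c'>0$ also depends on its leading constant. Thus finding large values of $|f|$ is necessary for optimal variable selection.

**Computational Complexity.** ClimbVS inverts no kernel matrix and solves no multivariate optimization problem. Forming an evaluation point takes $O(D)$ operations. Each call also inverts one univariate piecewise polynomial.

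## 5 Conclusion

We have determined the order of the evaluation cost of selecting variables and estimating their length scales, in the range of Corollary 4.4. After an initial cost for selection, adaptive sampling estimates all $d$ parameters at the rate available for one. Fixed designs pay for each parameter separately, up to a logarithm for Matérn kernels. Variable selection is usually viewed as preparation for optimization, and these results show that optimization also makes variable selection cheaper.

## References

- Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125.
- Benning, F. and Döring, L. (2024). Random function descent. *NeurIPS*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, B., Castro, R. and Krause, A. (2012). Joint optimization and variable selection of high-dimensional Gaussian processes. *ICML*.
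- Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8.
- Eriksson, D. and Jankowiak, M. (2021). High-dimensional Bayesian optimization with sparse axis-aligned subspaces. *UAI*.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory* 65.
- Hoang, V. V., Tran, H. T., Gupta, S. and Nguyen, V. (2025). High dimensional Bayesian optimization using Lasso variable selection. *AISTATS*.
- Indyk, P., Price, E. and Woodruff, D. (2011). On the power of adaptivity in sparse recovery. *FOCS*.
- Jiang, S. and Tokdar, S. (2021). Variable selection consistency of Gaussian process regression. *Ann. Statist.* 49.
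- Lieb, E. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.
- Lindgren, G. (1972). Local maxima of Gaussian fields. *Ark. Mat.* 10.
- Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
- Qiu, R. and Tong, H. (2024). Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. *ICML*.
- Tang, W.-T., Muthyala, M. and Paulson, J. (2026). Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780.
- Zhu, Z. and Stein, M. (2005). Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* 134.

# Supplementary Materials

## 6 Related work

**Variable selection for GPs.** The closest result is the hierarchical sampling method of Chen et al. (2012). It finds the active variables of a noisy, exactly sparse GP with order $d\log D$ tests. Under our assumptions, Theorem 4.1 saves a factor $\log d$. Jiang and Tokdar (2021) prove selection consistency from randomly sampled inputs. Qiu and Tong (2024) estimate sparse gradients with $O(d\log\log(D/d))$ queries, but use noiseless finite differences.

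**Estimating length scales.** Zhu and Stein (2005) and Bachoc (2014) study how fixed designs affect covariance estimation. Qaqish et al. (2026) give sharp rates for the three-parameter RBF model. Tang et al. (2026) examine what a given high-dimensional design reveals about separate length scales. To our knowledge, neither the optimal adaptive cost nor a gap growing with dimension between adaptive and fixed designs was known.

**Ideas taken from elsewhere.** That a Gaussian field follows a deterministic profile near a high point is classical (Lindgren, 1972). Our climbing step is a finite-difference relative of random function descent (Benning and Döring, 2024). Hadar and Shayevitz (2019) estimate correlations from a maximal sample under a communication constraint, and Hadar et al. (2019) prove an interactive lower bound in that model.

Gaining logarithmically many bits per measurement is familiar from coin weighing (Erdős and Rényi, 1963). Locating a coordinate from a ratio of two measurements follows Indyk et al. (2011). Lemma 11.1 refines Oppenheim's determinant inequality for Gaussian kernels, and (11) is the Margulis–Russo formula.

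## 7 Preliminaries

For both kernels, $\phi(0)=1$ and $\phi'<0<\phi''$ on $(0,\infty)$. Every derivative of $\phi$ is bounded on $[r_0,\infty)$ for each $r_0>0$. Also,

$$\phi(r)+|\phi'(r)|\le Ce^{-c\sqrt r}\qquad(r\ge0).\tag{4}$$

The bound on $\phi'$ at zero uses $\nu>1$. We write $Z$ for a standard Gaussian, and use the following published results.

**Gaussian suprema** (Boucheron et al., 2013). If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum (Sudakov–Fernique). The variance of a Gaussian supremum is at most the largest pointwise variance.

**The van Trees inequality** (Gill and Levit, 1995). Let $t$ have density $\delta^{-1}\cos^2(\pi(t-t_0)/(2\delta))$ on $[t_0-\delta,t_0+\delta]$. Suppose the data have a positive density, continuously differentiable in $t$, whose score has mean zero and variance $F(t)$. Then every estimator satisfies

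$$\mathbb E(\hat t-t)^2\ge\big(\mathbb EF(t)+\pi^2/\delta^2\big)^{-1}.$$

**Lieb's convexity theorem** (Lieb, 1973). For $\Sigma$ positive definite and $E$ symmetric, the map

$$(\Sigma,E)\mapsto\int_0^\infty\operatorname{tr}\big[E(\Sigma+\lambda I)^{-1}E(\Sigma+\lambda I)^{-1}\big]\,d\lambda$$

is jointly convex.

## 8 Proof of Theorem 3.1

Climbing uses $2Tm$ evaluations, and calibration uses $O(\ell Td)$.

**Separation.** By Hoeffding's inequality, with probability at least $1-T^2e^{-m/64}$ every two centers differ on at least $m/32$ good groups. Condition on such centers. Two evaluation points attached to different centers then differ by at least $1/4$ on at least $m/32-2$ good groups. Their squared $\rho$-distance is at least $cd$, so their covariance is at most $Ce^{-c\sqrt d}$ by (4).

**The conditional mean.** The variance $v_j$ of $g_{tj}$ lies in $[2\sigma^2,2+2\sigma^2]$. For fixed $t$ and $j\ne j'$, the four distances between the two pairs of probe points are equal. Hence $g_{t1},\dots,g_{tm}$ are independent. Set

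$$r_0=\frac{\sum_jR_j}{16m},\qquad r_j=r_0+\frac{R_j}{16},\qquad\delta_j=\frac{R_j}{8\sqrt m}.$$

Then $r_j-\delta_j\ge r_0\ge a/128$.

Let $r=\langle\rho,\mathbf w\rangle$. The squared distances from $\mathbf z^t+\sqrt{\mathbf w}$ to $\mathbf u^t\pm\frac14\mathbf 1_{J_j}$ are $r+r_j\mp\operatorname{sign}(g_{tj})\delta_j$. If covariances between different centers were zero, the conditional mean of $Y(\mathbf w)$ given $g=(g_{tj})$ would therefore be

$$\psi(r)=\frac1T\sum_{t,j}\frac{|g_{tj}|}{v_j}\big[\phi(r+r_j-\delta_j)-\phi(r+r_j+\delta_j)\big].$$

The true conditional mean of $f(\mathbf x)$ is $\operatorname{Cov}(f(\mathbf x),g)\operatorname{Cov}(g)^{-1}g$. Both $\operatorname{Cov}(g)$ and its diagonal part dominate $2\sigma^2I$. The neglected entries are at most $Ce^{-c\sqrt d}$, the dimension $Tm$ is polynomial in $d$, and $\|g\|\le Td$ with probability $1-o(1)$. On that event, uniformly in $\mathbf w$,

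$$\big|\mathbb E[Y(\mathbf w)\mid g]-\psi(\langle\rho,\mathbf w\rangle)\big|\le d^Ce^{-c\sqrt d}\le T^{-1/2}.\tag{5}$$

**The profile is steep and smooth.** We have $|\psi^{(\ell+1)}|\le CT^{-1}\sum_{t,j}|g_{tj}|\delta_j$. By (1), the right side has expectation $O(\sqrt d)$.

Every term of $-\psi'$ is nonnegative. For $0\le r\le\bar\theta(b+1)$, the good groups alone give

$$-\psi'(r)\ge\frac c{T\sqrt m}\sum_t\sum_{j\text{ good}}|g_{tj}|.$$

Each $|g_{tj}|$ exceeds $\sigma/2$ with probability at least $0.7$. With probability at least $1-Te^{-cd}$, this happens for at least half the good groups at every center.

Put $\chi(\theta)=\psi(\theta R)$. Using Markov's inequality for the upper bound, with probability at least $1-10^{-4}$,

$$-\chi'\ge c\sqrt d\quad\text{and}\quad|\chi^{(\ell+1)}|\le C\sqrt d\quad\text{on }[0,\bar\theta].\tag{6}$$

**The fluctuation.** Let $N(\mathbf w)$ be $T^{-1/2}\sum_tf(\mathbf z^t+\sqrt{\mathbf w})$ minus its conditional mean given $g$. Set $N=0$ if the centers are not separated. Given $g$, this is a centered Gaussian process.

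Conditioning reduces Gaussian variances, so $\operatorname{Var}(N(\mathbf w)\mid g)\le1+CTe^{-c\sqrt d}\le2$. Likewise, with $r_{tt'}=\|\mathbf z^t-\mathbf z^{t'}\|_\rho^2$, the conditional variance of $N(\theta\mathbf 1_B/d)-N(\theta'\mathbf 1_B/d)$ is at most

$$\frac2T\sum_{t,t'}\Big[\phi(r_{tt'})-\phi\big(r_{tt'}+R(\sqrt\theta-\sqrt{\theta'})^2\big)\Big]\le C(\sqrt\theta-\sqrt{\theta'})^2,$$

by (4). Sudakov–Fernique comparison with $C\sqrt\theta\,Z$, together with symmetry, shows that the maximum of $|N|$ over the calibration nodes has expectation $O(1)$.

**Calibration and inversion.** The maximum absolute averaged observation noise over the nodes has expectation $O(d^{-1/4}\sqrt{\log d/T})$. Interpolation of fixed degree amplifies errors at the nodes by at most a constant. By (6), its error on $\chi$ itself is $O(d^{-\ell/2})=O(T^{-1/2})$. So by (5) and Markov's inequality, outside a further event of probability $10^{-4}$,

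$$\|\hat\chi-\chi\|_\infty\le CT^{-1/2}.$$

Finally, let $\theta=\langle\rho,\mathbf w\rangle/R$, which lies in $[0,\bar\theta]$. The definition of $\hat\theta$ gives

$$|\chi(\hat\theta)-\chi(\theta)|\le2\|\hat\chi-\chi\|_\infty+2|Y(\mathbf w)-\chi(\theta)|\le\frac{C(1+|N(\mathbf w)|+|\xi|)}{\sqrt T}.$$

Dividing by the slope in (6) proves (2). The excluded events have total probability below $10^{-3}$. ∎

## 9 Proof of Theorem 4.1

**The random groups.** Suppose weights $\omega_i\in[0,1]$ have sum at most $d$. The total weight $X$ in one group satisfies $\mathbb Ee^{2X}\le e^{(e^2-1)/2}<25$, so $\mathbb P(X>\log d)\le25/d^2$.

Apply this to $\omega_i=\mathbf 1\{i\in S\}$ and to $\omega_i=\sqrt d\,\rho_i\mathbf 1\{i\notin S\}$. With probability at least $1-100/d$, every group $J$ satisfies

$$|J\cap S|\le\log d,\qquad\rho(J\setminus S)\le d^{-1/2}\log d.\tag{7}$$

On either side, the expected number of groups with exactly one important variable is $\frac d2(1-\frac1{2d})^{d-1}\ge d/4$. Moving one important variable changes this count by at most two. By the bounded differences inequality, it is at least $d/8$ with probability at least $1-e^{-d/128}$. Hence, with probability $1-o(1)$, (7) holds and (1) holds for both sides. Fix such a grouping.

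**Accuracy of the search calls.** Let $\mathcal W$ contain the group indicators and the two weight vectors of Section 3.2 for every occupied cell and every interval of its children. This family does not depend on $f$, and it has at most $2d+2dhQ^2$ members.

Since $h\le1+e^{d^{1/20}}$, a Gaussian union bound shows that, with probability $1-o(1)$:

- $|N(\mathbf w/\log d)|\le d^{1/20}$ for all $\mathbf w\in\mathcal W$;
- $|\xi|\le d^{1/20}$ for every call within the budget.

By (7), each $\mathbf w\in\mathcal W$ has $\langle\rho,\mathbf w/\log d\rangle\le b+1$. On the event of Theorem 3.1, inequalities (2) and (7) then give

$$\Big|\hat\mu(\mathbf w)-R^{-1}\sum_{i\in S}\rho_iw_i\Big|\le Cd^{-9/20}\log d\le d^{-2/5}.\tag{8}$$

**Correctness of the search.** An occupied set has normalized mass at least $2\mu_0$. So by (8), every test in $\mathcal W$ is correct. By induction, only occupied cells are processed and all calls lie in $\mathcal W$.

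By (8), $QM_1/M_0$ is within $CQd^{-2/5}<1/2$ of a weighted average of the occupied indices in $I$. Thus $q^*$ lies between the smallest and largest such index. Either $E_{q^*}$ is occupied, or both remaining intervals contain an occupied child.

By induction on $k$, a cell with $k$ occupied children reaches step 2 at most $2k-1$ times, and all $k$ children are found. Each such step accounts for at most five calls. Each level therefore uses at most $10d$ calls. The search returns $S$ within its budget, using $O(dh)=O(d\log D/\log d)$ evaluations.

**Estimation.** Split by variable index, and analyze steps 3–5 run on the true set $S$. That run agrees with the algorithm whenever $\hat S=S$, so we need not condition on the selection data.

Condition (1) holds for each half $B$, and $T\le d^\ell$. On the event of Theorem 3.1, the sum $\sum_{i\in B}(\hat\theta(\mathbf e_i)-\rho_i/R)^2$ is bounded by a random variable of expectation at most $C/T\le Cd\varepsilon^2/C_1$.

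The $T'$ centers of Section 3.3 are separated with probability $1-o(1)$, as in Section 8. The observed differences then have a covariance matrix of operator norm $O(1)$. Their average square has variance $O(1/T')$. Since $|\phi'|\ge c$ on $[a/3,b]$, we obtain $\mathbb E(\hat R-R)^2\le C\varepsilon^2/C_1$ given separation. Also,

$$|\hat\rho_i-\rho_i|\le b\,|\hat\theta(\mathbf e_i)-\rho_i/R|+\bar\theta\,|\hat R-R|.$$

For $C_1$ large, Markov's inequality gives $\sum_{i\in B}(\hat\rho_i-\rho_i)^2\le d\varepsilon^2/2$, outside a further event of probability $10^{-3}$.

We used Theorem 3.1 four times, so the total failure probability is at most $0.006+o(1)$. Estimation costs $O(Td+T')=O(d+\varepsilon^{-2})$ evaluations. When $D=d$, all remaining points are determined once the differences $g_{tj}$ are known, so two batches suffice. ∎

## 10 Proof of Theorem 4.2

Condition on a procedure's random seed. Let $F_i(\rho)$ be the Fisher information of its observations for $\rho_i$, with the other parameters held fixed.

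### 10.1 Fisher information under adaptive sampling

**Lemma 10.1.** *Every adaptive procedure with $n$ evaluations satisfies $F_i(\rho)\le n/(2\sigma^2\rho_i^2)$.*

*Proof.* By the chain rule, the density of the observations at $\mathbf y$ is $\mathcal N(\mathbf y;0,\Sigma)$. Here $\Sigma=K+\sigma^2I$, and $K$ is the kernel matrix of the points that the procedure chooses on seeing $\mathbf y$. With $\dot\Sigma=\partial\Sigma/\partial\rho_i$, the score is

$$\tfrac12\big(\mathbf y^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}\mathbf y-\operatorname{tr}\Sigma^{-1}\dot\Sigma\big).$$

Let $Z_1,\dots,Z_D$ be independent standard Gaussians, independent of $W$. Work in the real Hilbert space $L^2(W,Z_1,\dots,Z_D)\oplus\mathbb R^n$. Define

$$\varphi_t=(\cos\vartheta_t+\sin\vartheta_t,\ \sigma\mathbf e_t),\qquad\vartheta_t=\sum_j\sqrt{W\rho_j}\,Z_jx_j^t.$$

Let $\mathsf M$ multiply the first component by $(Z_i^2-1)/2$ and set the second to zero. By symmetry and differentiation of the Gaussian density,

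$$\langle\varphi_t,\varphi_u\rangle=\Sigma_{tu},\qquad\langle\varphi_t,\mathsf M\varphi_u\rangle=\rho_i\dot\Sigma_{tu},\qquad\|\mathsf M\varphi_t\|^2=\tfrac12.$$

Apply Gram–Schmidt to the $\varphi_t$ to obtain $\eta_1,\dots,\eta_n$. Let $\zeta_t$ be the standardized prediction error of $y^t$. Given the past, $\eta_t$ is determined and $\zeta_t$ is standard Gaussian. Put

$$m_t=\sum_{u\le t}\zeta_u\eta_u,\qquad\beta_t=\langle\eta_t,\mathsf Mm_{t-1}\rangle,\qquad\alpha_t=\langle\eta_t,\mathsf M\eta_t\rangle.$$

Then $\rho_i$ times the score equals the martingale $\sum_t[\beta_t\zeta_t+\frac12\alpha_t(\zeta_t^2-1)]$. Therefore

$$\rho_i^2F_i=\sum_t\mathbb E\big[\beta_t^2+\tfrac12\alpha_t^2\big].$$

Adaptive choices can make an individual $\beta_t$ large, but the sum is controlled by a telescoping identity. Let $P_t$ project onto the span of $\eta_1,\dots,\eta_t$, and let $w_t=(I-P_t)\mathsf Mm_t$. Then $\langle w_{t-1},\eta_t\rangle=\beta_t$ and

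$$w_t=w_{t-1}-\beta_t\eta_t+\zeta_t(I-P_t)\mathsf M\eta_t.$$

Taking squared norms and expectations gives

$$\mathbb E\|w_t\|^2\le\mathbb E\|w_{t-1}\|^2-\mathbb E\beta_t^2+\mathbb E\big[\|\mathsf M\eta_t\|^2-\alpha_t^2\big].$$

Sum over $t$, using $w_0=0$. With $G_{tu}=\langle\mathsf M\varphi_t,\mathsf M\varphi_u\rangle$,

$$\rho_i^2F_i\le\mathbb E\sum_t\|\mathsf M\eta_t\|^2=\mathbb E\operatorname{tr}(\Sigma^{-1}G)\le\frac n{2\sigma^2}.\qquad∎$$

### 10.2 A prior for estimation

Take $S=[d]$ and $\rho_i=0$ for $i\notin S$. Put $t_0=a+3(b-a)/8$ and $\delta=20\varepsilon\le(b-a)/8$. Draw $u$ uniformly from $[0,1]$. Given $u$, draw the important coordinates independently:

- with probability $1/2$, the coordinate is *free* and has the cosine-squared density of Section 7;
- with probability $u/2$, it equals $b$;
- with probability $(1-u)/2$, it equals $a$.

**Lemma 10.2.** *Under this prior, every $\varepsilon$-accurate procedure satisfies*

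$$\mathbb E\sum_{i\text{ free}}F_i(\rho)\ge\frac d{800\varepsilon^2}.$$

*Proof.* Clip the estimates to $[t_0-\delta,t_0+\delta]$, which cannot increase the error on a free coordinate. The expected squared error summed over free coordinates is at most

$$d\varepsilon^2+0.01\cdot4\delta^2d=0.0425\,d\delta^2.$$

Apply van Trees to each free coordinate, conditionally on $u$, the seed and all other coordinates. Let $\bar F=\frac2d\mathbb E\sum_{i\text{ free}}F_i$. By Jensen's inequality, the same expected error is at least $(d/2)/(\bar F+\pi^2/\delta^2)$. Hence $\bar F\ge(1/0.085-\pi^2)/\delta^2\ge1/\delta^2$. ∎

Lemmas 10.1 and 10.2 give $n\ge c/\varepsilon^2$.

### 10.3 The selection term

Now take $S$ uniform among sets of size $d$, take $\rho_S$ uniform on $[a,b]^d$, and set the other coordinates to zero. A ball of radius $\varepsilon\sqrt d$ in $\mathbb R^d$ has volume at most $(5\varepsilon)^d$. So any fixed output succeeds with prior probability at most

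$$p_0=(d/D)^d\big(5\varepsilon/(b-a)\big)^d.$$

Apply the data processing inequality to the success event. The mutual information between $\rho$ and the observations, given the seed, is at least $0.99\log(1/p_0)-\log2\ge cd\log(D/(d\varepsilon))$.

For an upper bound, $y^t$ has entropy at most that of a Gaussian with variance $\sigma^2+\mathbb Ef(\mathbf x^t)^2$. Given $\rho$, the seed and the past, its entropy is at least that of the noise. By the chain rule and concavity, the information is at most $\frac n2\log(1+\bar V/\sigma^2)$, where $\bar V$ is the prior average of $V$. Some $\rho$ has $V\ge\bar V$, which proves (3).

Finally, the increment variances of $f$ are at most $\mathbb EW\,\|\mathbf x-\mathbf x'\|_\rho^2$. Comparison with a linear Gaussian process gives $\mathbb E\sup f\le Cd$. Since $\operatorname{Var}(\sup f)\le1$, symmetry gives $V\le\mathbb E\sup f^2\le Cd^2$. Substituting in (3) completes the proof of Theorem 4.2. ∎

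## 11 Proofs of Theorem 4.3 and Corollary 4.4

A fixed design has $V=1$, so (3) gives the term $d\log(D/d)$. For the other term, we bound the information about each coordinate by its influence on one bounded function, and then sum the influences.

### 11.1 Information and log-determinants

Fix arbitrary points $\mathbf x^1,\dots,\mathbf x^n\in\mathbb R^D$, and let $K$ be their SE kernel matrix. For $\lambda>0$, define

$$h_\lambda(\rho)=\log\det(I+K/\lambda),\qquad\mathcal I_{i,\lambda}(\rho)=\operatorname{tr}\Big[\big((K+\lambda I)^{-1}\partial_{\rho_i}K\big)^2\Big].$$

Then $0\le h_\lambda\le n/\lambda$ and $F_i=\frac12\mathcal I_{i,\sigma^2}$. Fix $i$ and all parameters except $\rho_i$. Write $K_t$ and $h_\lambda(t)$ for the values at $\rho_i=t$.

For $0\le t_1<t_2$, let $U(z)$ be the diagonal unitary matrix with entries $\exp(\mathrm iz\sqrt{t_2-t_1}\,x_i^j)$, $j=1,\dots,n$. For a real vector $v$ with $v^\top(K_{t_2}+\lambda I)v=1$, put

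$$r_v(z)=v^\top U(z)(K_{t_1}+\lambda I)U(z)^*v>0,\qquad\kappa(v)=-\mathbb E\log r_v(Z).$$

The Gaussian characteristic function gives, for $s\ge0$,

$$\mathbb E\,r_v(\sqrt s\,Z)=v^\top\big(K_{t_1+s(t_2-t_1)}+\lambda I\big)v.\tag{9}$$

In particular, $r_v$ is a probability density with respect to the standard Gaussian law. So $\kappa(v)$ is a Kullback–Leibler divergence and is nonnegative.

**Lemma 11.1.** *If $v_1,\dots,v_n$ are orthonormal for $K_{t_2}+\lambda I$, then*

$$\sum_j\kappa(v_j)\le h_\lambda(t_2)-h_\lambda(t_1).$$

*In particular, $h_\lambda$ is nondecreasing in every $\rho_i$.*

*Proof.* In this basis, the matrix $U(z)(K_{t_1}+\lambda I)U(z)^*$ is positive definite. It has diagonal entries $r_{v_j}(z)$ and determinant $e^{h_\lambda(t_1)-h_\lambda(t_2)}$. By Hadamard's inequality, the determinant is at most the product of the diagonal entries. Take logarithms and expectations. ∎

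Define

$$H_\lambda=34\,h_\lambda+64\sum_{p\ge0}(2p+5)\,h_{\lambda e^p},\qquad\text{so that}\qquad0\le H_\lambda\le Cn/\lambda.$$

For a function of $\rho$, let $\Delta_i$ denote its value at $\rho_i=b$ minus its value at $\rho_i=a$.

**Lemma 11.2.** *If $\tau=\rho_i-a$ lies in $[(b-a)/4,(b-a)/2]$, then $\tau^2\mathcal I_{i,\lambda}(\rho)\le\Delta_iH_\lambda$.*

*Proof.* Write $\Sigma_p(s)=K_{a+s\tau}+\lambda e^pI$. First use the construction above with $t_1=a$ and $t_2=a+\tau$. Choose $v_1,\dots,v_n$ orthonormal for $\Sigma_0(1)$ and diagonalizing $\Sigma_0'(1)$, with eigenvalues $\alpha_j$. Then $\tau^2\mathcal I_{i,\lambda}=\sum_j\alpha_j^2$. Differentiating (9) gives

$$\alpha_j=\tfrac12\mathbb E\big[(Z^2-1)(r_{v_j}(Z)-1)\big].$$

Let $\chi_j=\mathbb E(\sqrt{r_{v_j}(Z)}-1)^2$ and $m(v)=\mathbb E[Z^4r_v(Z)]$. The inequality $\log x\le x-1$ gives $\chi_j\le\min\{2,\kappa(v_j)\}$. Factor $r-1=(\sqrt r-1)(\sqrt r+1)$ and apply Cauchy–Schwarz:

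$$\alpha_j^2\le\tfrac12\chi_j\,(3+m(v_j))\le34\,\kappa(v_j)+(m(v_j)-64)_+.$$

The function $m$ is a real quadratic form. Let $N_p$ count its eigenvalues, relative to $\Sigma_0(1)$, that exceed $16(p+2)^2$. The sum of a convex function over the diagonal of a symmetric matrix is at most its sum over the eigenvalues. Together with Lemma 11.1, this gives

$$\sum_j\alpha_j^2\le34\,\Delta_ih_\lambda+16\sum_{p\ge0}(2p+5)N_p.\tag{10}$$

It remains to prove $N_p\le4\Delta_ih_{\lambda e^p}$. On a subspace of dimension $N_p$, every normalized $v$ has $m(v)>16(p+2)^2$. By (9), a change of Gaussian density, and convexity of $x\mapsto\cosh(\sqrt x/4)$,

$$v^\top\Sigma_0(2)v=2^{-1/2}\,\mathbb E\big[e^{Z^2/4}r_v(Z)\big]\ge2^{-1/2}\cosh\big(\sqrt{m(v)}/4\big)\ge2e^p.$$

Also $\Sigma_p(2)\succeq\Sigma_0(2)$ and $\Sigma_p(1)\preceq e^p\Sigma_0(1)$. By the min–max principle, at least $N_p$ eigenvalues of $\Sigma_p(1)$ relative to $\Sigma_p(2)$ are at most $1/2$.

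Now use the construction again, with $t_1=a$, $t_2=a+2\tau\le b$, and $\lambda e^p$ in place of $\lambda$. For a normalized eigenvector $v$ with such an eigenvalue, (9) at $s=1/2$ gives

$$\mathbb E\big[\sqrt2\,e^{-Z^2/2}\,r_v(Z)\big]\le\tfrac12.$$

The function $\sqrt2e^{-z^2/2}$ has Gaussian mean one and takes values in $[0,\sqrt2]$. Hence the law with density $r_v$ is at total variation distance at least $1/(2\sqrt2)$ from the Gaussian law. Pinsker's inequality gives $\kappa(v)\ge1/4$.

Lemma 11.1 now yields $N_p\le4\Delta_ih_{\lambda e^p}$. Substituting in (10) proves the lemma. ∎

### 11.2 Summing over coordinates

Use the prior of Section 10.2, and write $\mathbb E_u$ for expectation given $u$. Differentiating the product measure gives

$$\frac d{du}\mathbb E_uH_\lambda=\frac12\sum_{i\in S}\mathbb E_u\Delta_iH_\lambda.\tag{11}$$

Each coordinate is free with probability $1/2$, independently of $\Delta_iH_\lambda$ given $u$. A free coordinate satisfies the hypothesis of Lemma 11.2. Integrating (11) over $u\in[0,1]$ therefore gives

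$$\mathbb E\sum_{i\text{ free}}\mathcal I_{i,\lambda}\le\frac{16}{(b-a)^2}\big(\mathbb E_1H_\lambda-\mathbb E_0H_\lambda\big)\le\frac{Cn}\lambda.\tag{12}$$

The constant does not depend on the points, so (12) also holds for random designs. For the SE kernel, take $\lambda=\sigma^2$ and apply Lemma 10.2 to obtain $n\ge cd/\varepsilon^2$.

### 11.3 Matérn kernels

The Matérn kernel matrix is $\mathbb E_WK^W$, where $K^W$ is the SE matrix of the points $\sqrt W\mathbf x^t$. Let $\mathcal I^W_{i,\lambda}$ be the quantity of Section 11.1 for $K^W$.

For any kernel matrix, raising $\lambda$ from $\sigma^2$ to at most $2\sigma^2$ reduces $\mathcal I_{i,\lambda}$ by at most a factor of four. This is seen in an eigenbasis of the matrix. Lieb's theorem and Jensen's inequality then give

$$F_i\le\frac2{\sigma^2}\,\mathbb E_W\int_{\sigma^2}^\infty\mathcal I^W_{i,\lambda}\,d\lambda.$$

Every entry satisfies $\sum_{i\in S}|\partial_{\rho_i}K^W_{tt'}|\le a^{-1}\sup_{x\ge0}xe^{-x}$. Hence $\sum_{i\in S}\mathcal I^W_{i,\lambda}\le Cn^2/\lambda^2$. Combining this with (12),

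$$\mathbb E\sum_{i\text{ free}}F_i\le C\int_{\sigma^2}^\infty\min\Big\{\frac n\lambda,\frac{n^2}{\lambda^2}\Big\}\,d\lambda\le Cn\log(2n).$$

Lemma 10.2 gives $n\ge cd/(\varepsilon^2\log(d/\varepsilon))$. The prior has a fixed support $S$, so both estimation bounds hold when $S$ is known. This proves Theorem 4.3. ∎

### 11.4 Proof of Corollary 4.4

If $D/(d\varepsilon)\ge d^\gamma$, then $\log D\le(1+1/\gamma)\log(D/(d\varepsilon))$. So Theorems 4.1 and 4.2 match, which proves part 1 and the adaptive claim in part 2.

For a fixed design with $D=d$, split the variables into halves. For each $i$, apply Section 3.3 with displacement $\mathbf e_i$ in place of $\mathbf 1_B/\sqrt d$, using centers supported on the half that does not contain $i$. The calculation for $\hat R$ in Section 9 gives mean squared error at most $C\varepsilon^2/C_1$ for each $\rho_i$, given separation. By Markov's inequality, this design is $\varepsilon$-accurate with $O(D\varepsilon^{-2})$ evaluations. Theorem 4.3 gives the matching lower bound for the SE kernel. ∎

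## 12 Limitation

The results assume a correctly specified GP with known kernel profile, noise level and $d$. They also assume a gap between important and unimportant variables. The constants are large, and we report no experiments.

When $D/(d\varepsilon)=d^{o(1)}$, the adaptive upper and lower bounds can differ by a factor of up to $\log d$. We do not know whether the logarithm in the Matérn fixed-design bound can be removed. The lower bounds apply to every estimator, including the penalized likelihood of LassoBO, but we do not show that LassoBO attains the upper bound.
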